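# Self-Pruning in Optimized Auxiliary Particle Filters: counting the kernels that survive the convex optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimized auxiliary particle filter (OAPF) of Branchini and Elvira fits a mixture of $M$ transition kernels to the approximate filtering density by non-negative least squares. A particle whose kernel gets weight zero has no offspring. In this work, we ask how many particles survive. For linear Gaussian models in dimension $d$, we prove that the exact, unpenalized solution keeps $O((\log M)^d)$ kernels at each time step, and that this order is attained. A polylogarithmic bound also holds for bi-Lipschitz nonlinear dynamics. At the first step we find a phase transition. If the posterior is wider than the transition noise in $k$ directions, at least of order $(\log M)^k$ kernels survive. If it is narrower in all directions, at most $d+1$ survive. We also compute the limit of the fitted mixture. In some two-dimensional linear Gaussian models this limit is not integrable, and almost all particles escape from the posterior.

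## 1 Introduction

Particle filters approximate the filtering distributions of a state-space model with $M$ weighted samples. At each step they decide which samples will reproduce. The bootstrap filter and the auxiliary particle filter (Pitt and Shephard, 1999) give every sample a positive probability of doing so.

The OAPF (Branchini and Elvira, 2021) obtains these probabilities from a non-negative least squares (NNLS) problem. Its authors report that most of them are exactly zero, and point to sparse recovery results for NNLS. Those results assume a sparse underlying signal, which is absent here. Indeed, with a constant likelihood the OAPF keeps all $M$ kernels. In this paper, we study the number of survivors and the features of the model that determine it.

Section 2 recalls the model and the algorithm. Section 3 states the results, and Section 4 compares them with earlier work. Section 5 gives two examples and Section 6 concludes. All proofs are in the supplement.

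**Contributions.** (1) We prove that the OAPF keeps $O((\log M)^d)$ kernels in linear Gaussian models, and $O((\log M)^{2d})$ with nonlinear dynamics. The algorithm is not penalized, thresholded or perturbed.

(2) We find the limit of the fitted mixture at the first step in closed form.

(3) We show that the order $(\log M)^d$ is sharp, and that it drops to at most $d+1$ when the observation is sufficiently informative.

(4) We exhibit a linear Gaussian model in which the optimization sends all but a vanishing fraction of the particles to infinity.

## 2 Background

### 2.1 State-Space Model

We consider states in $\mathbb R^d$, with $d$ fixed, and

$$x_0\sim\mathcal N(m_0,\Sigma_0),\qquad x_t=a(x_{t-1})+\text{noise},\qquad y_t=Hx_t+\text{noise}.$$

The noises are independent nondegenerate Gaussians, and $\Sigma_0\succ0$. We assume throughout that $a$ is a bi-Lipschitz bijection of $\mathbb R^d$ and that $H\neq0$. The observations are fixed and arbitrary. We call the model *linear* if $a$ is affine.

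The algorithm is equivariant under linear changes of state coordinates, so we take the transition noise to be $\mathcal N(0,I)$. We write $\phi(x)=e^{-|x|^2/2}$ and $\phi_\theta=\phi(\cdot-\theta)$, and let $g(x)$ be the likelihood of the current observation.

### 2.2 Optimized Auxiliary Particle Filters

We study the full version of the OAPF, which uses all $M$ transition kernels and takes their centers as evaluation points. It starts from $M$ equally weighted prior samples. At time $t$, let $x_{t-1}^{(i)}$ be the particles and $w=(w_i)$ their normalized weights. Define

$$\mu_i=a(x_{t-1}^{(i)}),\qquad p_\beta=\sum_i\beta_i\phi_{\mu_i},\qquad u=g\,p_w .$$

The optimization step computes

$$\lambda=\arg\min_{\beta\ge0}\ \sum_{j=1}^M\big(p_\beta(\mu_j)-u(\mu_j)\big)^2. \tag{1}$$

The new particles are drawn independently from $\psi_t=p_\lambda/\int p_\lambda$ and weighted in proportion to $u/\psi_t$.

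The matrix $Q=(\phi(\mu_j-\mu_i))_{j,i}$ is almost surely positive definite, so $\lambda$ is unique. It is nonzero because $u>0$. We call $S=\{i:\lambda_i>0\}$ the *active set* and write $N_t=|S|$.

## 3 The Number of Surviving Kernels

### 3.1 Upper Bounds

**Theorem 1.** *Fix $t\ge1$. There is a constant $C$ such that, for all large $M$, with probability at least $1-1/M$:*

*(a) $N_t\le C(\log M)^{2d}$;*

*(b) $N_t\le C(\log M)^{d}$ if the model is linear.*

*Proof:* See Section A.2. ∎

For (a), the active centers are zeros of an entire function, and we show that a nondegenerate function of this kind cannot vanish at many random points. For (b), we show that a large active set would make $\lambda$ extremely sensitive to the positions of the *inactive* particles. Since $\lambda$ is at most polynomially large, such configurations have small probability.

### 3.2 The Limit of the Fitted Mixture

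For the rest of this section the model is linear and $t=1$. Let $\Gamma$ be the covariance of the centers and $P$ that of $p(x_1\mid y_1)$. Let $k$ be the number of eigenvalues of $P$ greater than $1$. Define

$$\Omega=2I+\Gamma^{-1},\qquad W=\Omega^{1/2}\big[\Omega^{-1/2}(I-P^{-1})\Omega^{-1/2}\big]_+\Omega^{1/2},$$

where $[\cdot]_+$ replaces negative eigenvalues by zero. By Sylvester's law of inertia, $W$ has rank $k$. We write *w.h.p.* for "with probability tending to one".

**Theorem 2.** *There are an affine function $\ell$ and constants $\epsilon,c>0$ such that, w.h.p.,*

$$\sup_{|x|\le\epsilon\sqrt{\log M}}|p_\lambda(x)-p_*(x)|\le M^{-c},\qquad p_*(x)=\exp\big(-\tfrac12x^\top(I-W)x+\ell(x)\big).$$

*Proof:* See Section A.3. ∎

If $P\succeq I$, then $p_*$ is proportional to the posterior. If $P$ and $\Gamma$ commute, $p_*$ is Gaussian, and its covariance is $P$ with the eigenvalues below $1$ raised to $1$. In general, however, $I-W$ need not be positive definite.

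**Corollary 1.** *If $W$ has an eigenvalue greater than $1$, there is $c>0$ such that each bounded set has $\psi_1$-mass at most $M^{-c}$ w.h.p.*

*Proof:* Along the corresponding eigenvector, $\log p_*$ grows quadratically. The ball in Theorem 2 therefore contains a unit ball on which $p_*$ exceeds a positive power of $M$. Hence $\int p_\lambda$ exceeds such a power, while $p_\lambda$ stays bounded on each bounded set. ∎

### 3.3 A Phase Transition

**Theorem 3.** *In a linear model, the following hold w.h.p.*

*(a) If $k\ge1$, then $N_1\ge c(\log M)^k$ for a constant $c>0$.*

*(b) If $P\prec I$, then $N_1\le d+1$.*

*Proof:* See Section A.4. ∎

Together with Theorem 1, this gives

$$P\succ I:\quad N_1\asymp(\log M)^d,\qquad\qquad P\prec I:\quad N_1\le d+1 .$$

### 3.4 Computational Complexity

Evaluating the denominators of the importance weights takes $MN_t$ kernel evaluations. By Theorem 1 this cost is almost linear in $M$, with no approximation. The theorem does not reduce the cost of the numerators or of solving (1).

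## 4 Related Work

Mixture denominators were used by Klaas et al. (2005) and Elvira et al. (2018). Crucinio and Johansen (2023) prove limit theorems for such marginal filters when the mixture weights are given by explicit formulas. We know of no earlier analysis of the solution of (1). The NNLS results of Slawski and Hein (2013) and Meinshausen (2013) concern the recovery of a sparse regression vector.

The closest results concern the nonparametric maximum likelihood estimator of a Gaussian mixture. Polyanskiy and Wu (2020) prove that it has $O(\log n)$ atoms for $n$ sub-Gaussian observations in one dimension. They count zeros of an analytic function derived from the optimality conditions, which is also our starting point. In higher dimensions, Jiang (2026) proves a polylogarithmic bound after randomly reweighting the likelihood, using the area formula. Han, Shen and Wu (2026) establish self-regularization in all dimensions for means in a bounded cube.

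These results do not apply to (1). Its residuals are signed and can vanish identically. Its kernels, evaluation points and target are all built from the same particles, which fill a growing region. Our proof of Theorem 1(b) shares with Jiang's the use of a large Jacobian, but relies only on the randomness of the particles.

The proof of Theorem 1(a) is a sample compression argument in the sense of Littlestone and Warmuth (1986). Selection by maximal volume is standard (Gu and Eisenstat, 1996). The idea of bounding the order of a mixture from below by the rank of a well-conditioned matrix is taken from Ma, Wu and Yang (2024).

## 5 Examples

**1. Linear Dynamical Model.** Branchini and Elvira use transition and observation matrices equal to $I/2$. The transition and observation variances are $(5,2.5)$ or $(2.5,5)$. Take $\Sigma_0=\sigma_0^2I$ and apply the full version of the OAPF.

In the first setting, the posterior variance is below the transition variance exactly when $\sigma_0^2<20$. In the second, it is above the transition variance exactly when $\sigma_0^2>10/7$. The stationary Kalman variances are about $3.72$ and $2.75$. Started from these, the two settings fall on opposite sides of the transition: $N_1\le d+1$ in the first, and $N_1\asymp(\log M)^d$ in the second.

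**2. Escaping Particles.** Let $d=2$, $a(x)=x$, $\Sigma_0=\operatorname{diag}(1/48,1)$ and $H=(4,-1)$, with standard normal noises. Then

$$I-P^{-1}=\begin{pmatrix}-783/49&4\\4&-1/2\end{pmatrix},\qquad\Omega=\operatorname{diag}(50,3).$$

The roots of $\det(I-P^{-1}-\kappa\Omega)$ are $\kappa_+\approx0.0923$ and $\kappa_-\approx-0.5786$. Therefore

$$W=\frac{\kappa_+}{\kappa_+-\kappa_-}\,(I-P^{-1}-\kappa_-\Omega)$$

has rank one and trace approximately $1.95$. Corollary 1 applies for every value of $y_1$. The bootstrap filter, by contrast, places a positive limiting fraction of its particles in every ball.

## 6 Conclusions

We have shown that the optimization step of the OAPF leaves polylogarithmically many parents. In linear Gaussian models the largest possible order is $(\log M)^d$. At the first step, the width of the posterior relative to the transition noise separates bounded from unbounded counts. The same step can also place almost all of the proposal mass far from the posterior.

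The results are asymptotic in $M$ and concern the exact minimizer. Theorems 2 and 3 cover only the first step. We have not determined the exact order when $0<k<d$, or when the largest eigenvalue of $P$ equals $1$. The Lorenz and stochastic volatility models used by Branchini and Elvira lie outside our assumptions.

## A Supplementary Material

### A.1 Conventions and Tools

Put $L=\log M$ and take $M$ large. The positive constants $c,C$ may change from line to line. They may depend on the model, the observations and $t$, but not on $M$ or the particles. We write $\|F\|_r$ for the supremum of $|F|$ on the ball of radius $r$ in $\mathbb C^d$.

An entire function is *tame* if $|F(z)|\le e^{C(L+|z|^2)}$ on $\mathbb C^d$. Tameness is preserved by products, derivatives, and linear combinations whose coefficients have $\ell^1$ norm at most $M^C$. The entire extensions of $g$, of $1/\phi$, and of $\phi_\theta$ for $|\theta|\le C\sqrt L$ are tame.

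We use the following classical facts.

* **Markov and Bernstein.** A polynomial $q$ of degree at most $n$ with $|q|\le1$ on $[-1,1]$ has $|q'|\le n^2$ there, and $|q(\zeta)|\le(2|\zeta|+1)^n$ on $\mathbb C$.
* **Cartan** (Levin, 1964, Ch. I, Thm. 11). Let $f$ be entire on $\mathbb C$ with $f(0)=1$, and let $0<\eta\le1$. For $|\zeta|\le R$, outside discs of total radius at most $4\eta R$, we have $\log|f(\zeta)|\ge-(2+\log\frac{3e}{2\eta})\log\|f\|_{2eR}$.
* **Maximal volume.** A finite family of vectors contains a basis of its span in which every member has coefficients in $[-1,1]$. To see this, maximize the absolute determinant and use Cramer's rule.

**Lemma 1.** *Let $F$ be tame and $1\le r\le C\sqrt L$.*

*(i) For $n\ge CL$, the Taylor polynomial $F_n$ of degree less than $n$ satisfies $\|F-F_n\|_r\le(CL/n)^{n/2}$.*

*(ii) Let $\mathcal C$ be a real cube of side at least $c\sqrt L$, contained in $\{|x|\le C\sqrt L\}$. Let $X\subset\mathcal C$ be a finite $CM^{-1/(2d)}$-net. If $\|F\|_r\ge\exp(-M^{1/(7d)})$, then $\max_X|F|\ge M^{-C}\|F\|_r^{3/2}$.*

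*(iii) Suppose $|F(x_0)|\ge M^{-C}$ at a real point with $|x_0|\le r$. Then there is $C'$ with the following two properties. For every real unit vector $v$, some $\rho\in[4r,8r]$ satisfies $|F(x_0+\zeta v)|\ge M^{-C'}$ for all $|\zeta|=\rho$. The set $\{x\in\mathbb R^d:|x|\le r,\ |F(x)|\le e^{-C'L^2}\}$ has volume at most $M^{-3}$.*

*Proof:* (i) Apply Cauchy's estimate with radius $\sqrt n$ on complex lines through the origin. On $|z|\le r$, the homogeneous term of degree $j$ is at most $e^{Cn}(r/\sqrt n)^j$. Sum over $j\ge n$.

(ii) Enlarge $r$ so that the ball contains $\mathcal C$. Let $\delta$ be the larger of $\max_X|F|$ and $\exp(-M^{1/(6d)})$. If $\delta>1$, tameness suffices, so assume $\delta\le1$.

For $n^2=o(M^{1/(2d)})$, Markov's inequality gives $\sup_{\mathcal C}|F_n|\le2\max_X|F_n|$. Bernstein's inequality in each coordinate gives $\|F_n\|_r\le e^{bn}\sup_{\mathcal C}|F_n|$ for a constant $b\ge1$. Take $n=\lceil AL+\log(1/\delta)/(3b)\rceil$, with $A$ so large that the remainder in (i) is at most $e^{-3bn}\le\delta$. Then

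$$\|F\|_r\le5e^{bn}\delta\le M^C\delta^{2/3}.$$

The assumed lower bound on $\|F\|_r$ now forces $\delta=\max_X|F|$.

(iii) Apply Cartan's estimate to $F(x_0+\zeta v)/F(x_0)$ with $R=8r$. Taking $\eta=1/32$ gives the first claim. Taking $\eta=M^{-4}$ and integrating in polar coordinates about $x_0$ gives the second. ∎

### A.2 Proof of Theorem 1

We condition on the particles up to time $t-2$. There is no conditioning when $t=1$.

**Lemma 2.** *Outside a set of pasts of probability $O(M^{-2})$, the centers are conditionally i.i.d. with density at most $C$. With conditional probability $1-O(M^{-2})$ they satisfy:*

*(E1) $|\mu_i|\le C\sqrt L$, and $|\mu_i-\mu_j|\ge M^{-5}$ for $i\ne j$;*

*(E2) a cube $\mathcal C$ as in Lemma 1(ii) is divided into cells of side comparable to $M^{-1/(2d)}$, each containing at least $M^{1/5}$ centers.*

*In a linear model, $w_i\propto\omega(\mu_i)$ with $\omega=U/\Psi$. The functions $U$ and $\Psi$ depend only on the past, are tame, and are at least $e^{-C(L+|x|^2)}$ on $\mathbb R^d$.*

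*Proof:* Each new particle is an earlier center plus a standard Gaussian vector. By induction, all centers up to time $t$ have norm at most $C\sqrt L$ with probability $1-O(M^{-2})$. Each proposal is bounded and $a$ is bi-Lipschitz. This gives the density bound, and the separation follows by a union bound.

Some unit ball carries mixing mass at least $cL^{-d/2}$ in $\psi_{t-1}$. Hence $\psi_{t-1}\ge M^{-1/4}$ on a concentric ball of radius $c\sqrt L$. The prior satisfies the same bound about its mean. The image of this ball under $a$ contains a cube whose cells have expected counts at least $cM^{1/4}$. Chernoff's bound gives (E2).

Finally, let $U$ and $\Psi$ be the previous target and proposal composed with $a^{-1}$. When $t=1$, take $U=\Psi=1$. ∎

Define the residual and the dual function by

$$h=u-p_\lambda,\qquad D(\theta)=\sum_jh(\mu_j)\phi_{\mu_j}(\theta).$$

The optimality conditions for (1) are

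$$D(\mu_i)\le0\ \text{ for all }i,\qquad D(\mu_i)=0\ \text{ for }i\in S. \tag{2}$$

**Lemma 3.** *Under (E1) and (E2), $\sum_i\lambda_i\le M^C$. Each of $h$ and $D$ is tame, and has modulus at least $M^{-C}$ at some real point of norm at most $C\sqrt L$.*

*Proof:* Projection onto a convex cone does not increase the norm. Thus $\lambda_i^2\le\sum_jp_\lambda(\mu_j)^2\le\sum_ju(\mu_j)^2\le CM$. Tameness follows.

Let $r$ bound the norms of the centers. For nonzero $\beta\ge0$, the ratio $p_\beta(x)/(p_\beta(0)\phi(x))$ lies between $e^{-r|x|}$ and $e^{r|x|}$. If $|h(0)|\ge u(0)/2$, the origin serves for $h$. Otherwise $p_\lambda(0)\ge u(0)/2$, and

$$u(x)/p_\lambda(x)\le2e^{2r|x|}g(x)/g(0).$$

Take $x=A\sqrt L\,v$ with $Hv\ne0$ and $A$ large. The right side is then at most $1/2$, so $|h(x)|\ge u(x)\ge M^{-C}$.

By Lemma 1(ii), $\sum_jh(\mu_j)^2\ge M^{-C}$. Let $\sum_{|\alpha|<n}b_\alpha x^\alpha$ be the Taylor polynomial of $h/\phi$, with $n=\lceil A'L\rceil$. For $A'$ large, Lemma 1(i) gives

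$$\tfrac12\sum_jh(\mu_j)^2\le\sum_{|\alpha|<n}b_\alpha\sum_jh(\mu_j)\phi(\mu_j)\mu_j^\alpha=\sum_{|\alpha|<n}b_\alpha\,\partial^\alpha(D/\phi)(0).$$

Cauchy's estimates on the polydisc of radius $\sqrt n$ give

$$|b_\alpha|\le M^Cn^{-|\alpha|/2},\qquad|\partial^\alpha(D/\phi)(0)|\le M^C\alpha!\,n^{-|\alpha|/2}\|D\|_{\sqrt{dn}}.$$

Since $\alpha!\le n^{|\alpha|}$, we obtain $\|D\|_{\sqrt{dn}}\ge M^{-C}$. Lemma 1(ii) now provides the real point for $D$. ∎

From now on, $r=C\sqrt L$ is a deterministic radius whose ball contains the centers, the cube and both points of Lemma 3.

**Proof of part (a).** Let $n=\lceil L^2\rceil$ and $m=n^d$. Let $\mathbf m(x)$ be the vector of monomials of degree less than $n$. For an index set $J$ with $|J|\le m$, put

$$Z_J=\Big\{x\in\mathbb R^d:\ |x|\le r,\ \ \mathbf m(x)\in\sum_{j\in J}[-1,1]\,\mathbf m(\mu_j)\Big\}.$$

By maximal volume, some $J\subset S$ is such that $Z_J$ contains every active center. By (2), $|D|\le(m+1)\|D-D_n\|_r$ on $Z_J$. By Lemma 1(i), this is at most $e^{-cL^2\log L}$. Lemmas 3 and 1(iii) show that $Z_J$ has volume at most $M^{-3}$.

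For a fixed $J$, the set $Z_J$ depends only on the centers indexed by $J$. The probability that it has volume at most $M^{-3}$ and contains $m$ other centers is at most $(CM^{-2})^m$. There are at most $(M+1)^m$ sets $J$. Hence $N_t\le2m$ with probability $1-O(M^{-2})$. ∎

**Proof of part (b).** We work under (E1), (E2) and the bound $s=|S|\le CL^{2d}$. We use the unnormalized weights $w_i=\omega(\mu_i)$. This multiplies $u,\lambda,h,D$ by a common factor between $M^{-C}$ and $M^C$.

Let $B$ be a large constant, to be chosen last. Only constants written $C_B$ depend on it.

*Step 1: singular values.* Let $Q_S$ consist of the columns of $Q$ indexed by $S$. Let $G=Q_S^\top Q_S$ have orthonormal eigenvectors $\beta^1,\dots,\beta^s$ and eigenvalues $\sigma_1^2,\dots,\sigma_s^2$. By Lemma 1(i), $Q_S$ is within $M^{-B}$ in operator norm of a matrix of rank at most $C_BL^d$. Thus at most $C_BL^d$ of the $\sigma_j$ exceed $M^{-B}$.

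In the other direction, (E1) alone implies

$$\sigma_j\ge M^{-Cs}\quad\text{for all }j. \tag{3}$$

To see this, note that the principal submatrix $Q_{SS}$ satisfies

$$\beta^\top Q_{SS}\beta=\sum_\alpha\frac1{\alpha!}\Big(\sum_{i\in S}\beta_i\phi(\mu_i)\mu_i^\alpha\Big)^2 .$$

The polynomial $\prod_{j\in S\setminus\{i\}}(x-\mu_j)^\top(\mu_i-\mu_j)/|\mu_i-\mu_j|^2$ equals $1$ at $\mu_i$ and $0$ at the other centers indexed by $S$. Its degree is less than $s$, and its coefficients have $\ell^1$ norm at most $M^{Cs}$. Hence $|\beta_i|\phi(\mu_i)\le M^{Cs}(s!\,\beta^\top Q_{SS}\beta)^{1/2}$, which proves (3).

*Step 2: moving an inactive center.* For fixed $S$, consider the least squares coefficients

$$\Lambda=G^{-1}Q_S^\top\big(u(\mu_j)\big)_{j\le M}$$

as a function of all the centers. When $S$ is the active set, $\Lambda=\lambda_S$.

For every $\beta\in\mathbb R^S$ we have $\sum_jp_\beta(\mu_j)(u-p_\Lambda)(\mu_j)=0$. A center $\mu_i$ with $i\notin S$ enters this identity as an evaluation point and through $u$. Differentiating gives

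$$(G\beta)^\top\frac{\partial\Lambda}{\partial\mu_i}=\nabla I_\beta(\mu_i)^\top,\qquad I_\beta=h\,p_\beta+\omega\sum_jp_\beta(\mu_j)g(\mu_j)\phi_{\mu_j}. \tag{4}$$

The gradient on the right is taken with the function $I_\beta$ held fixed. Put $T\beta=\Psi^2\nabla I_\beta$. This is linear in $\beta$, and its components are tame for $|\beta|\le1$.

*Step 3: the two terms of $I_\beta$ cannot cancel on a large subspace.* Let $x_h$ be the point for $h$ in Lemma 3, and let $n=\lceil AL\rceil$. Let $\mathcal U$ be the space of $\beta$ for which $p_\beta$ vanishes to order $n$ at $x_h$. Its codimension is at most $n^d$. We claim that, for a suitable constant $A$,

$$|Q_S\beta|\le\|T\beta\|_{9r}\qquad(\beta\in\mathcal U). \tag{5}$$

Put $\Delta=\|T\beta\|_{9r}+|Q_S\beta|$. Restrict all functions to a line $x_h+\zeta v$, with $v$ a real unit vector. Lemma 1(iii), applied to $\Psi h$, gives a circle $|\zeta|=\rho\in[4r,8r]$ on which $|\Psi|$ and $|h|$ are both at least $M^{-C}$.

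On this circle, $|dI_\beta/d\zeta|\le M^C\Delta$, and the second term of $I_\beta$ has modulus at most $M^C|Q_S\beta|$. Hence $hp_\beta$ is within $M^C\Delta$ of a constant on the circle. Since $hp_\beta$ is entire and vanishes at $\zeta=0$, that constant has modulus at most $M^C\Delta$. It follows that $|p_\beta|\le M^C\Delta$ on the circle.

Schwarz's lemma gives $|p_\beta|\le2^{-n}M^C\Delta$ for $|\zeta|\le2r$, with $C$ independent of $A$. As $v$ varies, this covers every center. For large $A$ we obtain $|Q_S\beta|\le\Delta/2$, which is (5).

*Step 4: a large minor.* We first replace $\mathcal U$ by a span of eigenvectors of $G$. Let $\mathcal H$ be the real Hilbert space of square-integrable $\mathbb C^d$-valued functions on the complex ball of radius $10r$. For entire $F$, we have $\|F\|_{9r}\le C\|F\|_{\mathcal H}\le M\|F\|_{10r}$.

Use coordinates $\beta=\sum_j\xi_j\beta^j/\sigma_j$, so that $|Q_S\beta|=|\xi|$, and regard $T$ and $\mathcal U$ in these coordinates. By (5), $T$ is injective on $\mathcal U$. Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $T\mathcal U$. Among the images of the coordinate vectors under $\Pi T$, choose a basis of maximal volume, indexed by $J$. Then $|J|=\dim\mathcal U$, and $\Pi T=\Pi TZ$ for a matrix $Z:\mathbb R^s\to\mathbb R^J$ with entries in $[-1,1]$.

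Given $\xi\in\mathbb R^J$, choose $\xi'\in\mathcal U$ with $T\xi'=\Pi T\xi$. Since $\Pi T$ is injective on $\mathbb R^J$, we have $\xi=Z\xi'$. By (5),

$$|\xi|\le s|\xi'|\le Cs\|T\xi\|_{\mathcal H}.$$

Now delete from $J$ the indices with $\sigma_j>M^{-B}$. This leaves $m\ge s-C_BL^d$ indices. For unit $\beta\in\operatorname{span}\{\beta^j:j\in J\}$ we have shown that $\|T\beta\|_{10r}\ge M^{-C}|Q_S\beta|$.

By (3) and the bound on $s$, Lemma 1(ii) applies to the largest component of $T\beta$. Every cell contains an inactive center, so these centers can serve as the net. Therefore

$$\sum_{i\notin S}|\nabla I_\beta(\mu_i)|^2\ge M^{-C}|Q_S\beta|^3 .$$

Consider the matrix with rows $(\nabla I_{\beta^j}(\mu_i))_{i\notin S}$, $j\in J$. By the min-max principle, the product of its singular values is at least $\prod_{j\in J}M^{-C}\sigma_j^{3/2}$. By (4), dividing row $j$ by $\sigma_j^2$ gives $(\beta^j)^\top\partial\Lambda$, where $\partial\Lambda$ is the Jacobian with respect to the inactive centers. The product of the $m$ largest singular values of $\partial\Lambda$ is thus at least $\prod_{j\in J}M^{-C}\sigma_j^{-1/2}$. By the Cauchy–Binet formula,

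$$\partial\Lambda\text{ has an }m\times m\text{ minor of modulus at least }M^{(B/2-C)m}. \tag{6}$$

*Step 5: large minors are improbable.* Fix a set $S$ of size at most $CL^{2d}$, together with $m$ rows and $m$ columns of $\partial\Lambda$. Let $z\in\mathbb R^m$ be the coordinates corresponding to these columns, and fix all other coordinates. Let $\Phi(z)$ be the selected components of $\Lambda$. Let $\mathcal Z$ be the set of $z$ for which (E1) holds, $|\Phi(z)|\le M^C$, and the selected minor satisfies (6).

In the formula for $\Lambda$, replace $\phi,g,U,\Psi$ by their Taylor polynomials of degree less than $M$. By Lemma 1(i), the relevant values and first derivatives change by at most $e^{-M}$. On $\mathcal Z$ we have $\|G^{-1}\|\le M^{Cs}$ and $\Psi(\mu_i)\ge M^{-C}$, with $s$ polylogarithmic. The resulting rational map $\widetilde\Phi$ therefore has nonvanishing denominators on $\mathcal Z$. There, its values and its Jacobian determinant are within $1$ of those of $\Phi$.

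The numerators and denominators of $\widetilde\Phi$ have degree at most $M^3$. By Bézout's theorem, each value is taken at no more than $M^{3m}$ points with nonzero Jacobian determinant. The area formula gives

$$\operatorname{vol}(\mathcal Z)\le M^{(C-B/2)m}.$$

At most $m$ centers are involved in $z$. They have bounded densities, and their other coordinates range over $[-r,r]$. So the corresponding event has probability at most $M^{(C-B/2)m}$.

If $s\ge2C_BL^d$, then $m\ge s/2$. For each $m$ there are then at most $M^{Cm}$ choices of $S$, rows and columns. For $B$ large, the total probability is at most $\sum_{m\ge1}M^{-3m}$. ∎

### A.3 Proof of Theorem 2

Now $w_i=1/M$, and the centers have a Gaussian law $\nu$. Put $u_*=g\int\phi_\theta\,\nu(d\theta)$. This function is proportional to the posterior.

**Lemma 4.** *There is a measure $\lambda_*$ on a $k$-dimensional affine subspace, with log-quadratic density there (a point mass if $k=0$), with the following properties. The function $p_*=\int\phi_\theta\,\lambda_*(d\theta)$ has the form in Theorem 2 and lies in $L^{2+\eta}(\nu)$ for some $\eta>0$. Moreover,*

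$$D_*(\theta):=\int(u_*-p_*)\phi_\theta\,d\nu\le0,$$

*with equality on the support of $\lambda_*$. If $P\prec I$, then $D_*$ has a single zero $\theta_*$, at which its Hessian is negative definite.*

*Proof:* The measure $\phi^2\nu$ is proportional to a Gaussian with precision $\Omega$. Choose affine coordinates $\xi$ in which this Gaussian is standard and

$$u_*/\phi\ \propto\ \prod_j\exp(\kappa_j\xi_j^2/2+b_j\xi_j).$$

The $\kappa_j$ are the eigenvalues of $\Omega^{-1/2}(I-P^{-1})\Omega^{-1/2}$, so $\kappa_j<1/2$. Each $\phi_\theta/\phi$ is a positive multiple of $e^{\vartheta^\top\xi}$, where $\theta\mapsto\vartheta$ is a linear bijection and the multiple is log-quadratic in $\theta$.

We construct $p_*/\phi$ from $u_*/\phi$ factor by factor. A factor with $\kappa_j>0$ is the average of $e^{\vartheta_j\xi_j}$ over $\vartheta_j\sim\mathcal N(b_j,\kappa_j)$, and we keep it. For $\kappa_j\le0$, put $\vartheta_j^*=b_j/(1-2\kappa_j)$. Gaussian integration over a standard normal $\xi_j$ gives

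$$\frac{\mathbb E\,e^{\kappa_j\xi_j^2/2+(b_j+\vartheta_j)\xi_j}}{\mathbb E\,e^{(\vartheta_j^*+\vartheta_j)\xi_j}}=A_j\exp\frac{\kappa_j(\vartheta_j-\vartheta_j^*)^2}{2(1-\kappa_j)}$$

for a constant $A_j>0$. We replace that factor by $A_je^{\vartheta_j^*\xi_j}$. The resulting $p_*$ has the required form and representation, and

$$\frac{\int u_*\phi_\theta\,d\nu}{\int p_*\phi_\theta\,d\nu}=\exp\sum_{\kappa_j\le0}\frac{\kappa_j(\vartheta_j-\vartheta_j^*)^2}{2(1-\kappa_j)}.$$

This proves the claims about $D_*$. Since $\kappa_j<1/2$, we have $p_*\in L^2(\nu)$. Being log-quadratic, $p_*$ also lies in some $L^{2+\eta}(\nu)$. ∎

**Proof of the theorem.** Let $\hat\nu$ be the empirical law of the centers. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\hat\nu)$, and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. All bounds below hold w.h.p. Put $f=u_*-p_*$.

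Since $g$ is bounded, $\mathbb E\|u-u_*\|^2\le C/M$ and $\|p_\lambda\|\le\|u\|\le C$. Also $\|p_*\|\le C$. The function $fp_*$ has $\nu$-mean $\int D_*\,d\lambda_*=0$ and a finite moment of some order greater than $1$. The Marcinkiewicz–Zygmund law of large numbers gives $|\langle f,p_*\rangle|\le M^{-c}$.

Next we bound $\langle f,p_\lambda\rangle$. Let $f_1=f\mathbf 1\{|f|\le M^{1/4}\}$. Both $\|f-f_1\|_\nu$ and $\|f-f_1\|$ are at most $M^{-c}$. Put $\tau_i=\|\phi_{\mu_i}\|$, so that $\tau_i\ge M^{-1/2}$. Bernstein's concentration inequality, applied conditionally on $\mu_i$, gives simultaneously for all $i$

$$\|\phi_{\mu_i}\|_\nu^2\le C\tau_i^2+CL/M\le CL\tau_i^2,\qquad|(\hat\nu-\nu)(f_1\phi_{\mu_i})|\le CLM^{-1/4}\tau_i .$$

Since $D_*\le0$, it follows that $\langle f,\phi_{\mu_i}\rangle\le M^{-c}\tau_i$. Positivity of the kernels gives $\sum_i\lambda_i\tau_i\le\sqrt{N_1}\,\|p_\lambda\|$. By Theorem 1, $\langle f,p_\lambda\rangle\le M^{-c}$.

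We now approximate $p_*$ by a feasible mixture. Let $p'$ be the contribution to $p_*$ from $|\theta|>\epsilon_0\sqrt L$. Then

$$\|p'\|_\nu^2\le\int_{|\theta|>\epsilon_0\sqrt L}\Big(\int p_*\phi_\theta\,d\nu\Big)\lambda_*(d\theta)\le M^{-c},$$

because this is the tail of a finite log-quadratic measure, which is Gaussian. By Markov's inequality, $\|p'\|\le M^{-c}$.

For small $\epsilon_0$, the ball $|\theta|\le\epsilon_0\sqrt L$ has $\lambda_*$-mass at most $M^{1/(4d)}$, and each of its points is within $M^{-1/(2d)}$ of a center. Moving this mass to the nearest centers gives a feasible $\tilde p$ with $\|\tilde p-p_*\|\le M^{-c}$.

By (2), $\langle u-p_\lambda,\tilde p-p_\lambda\rangle\le0$. Combining these bounds, for some $c_0\in(0,1/2)$,

$$\|p_\lambda-p_*\|^2=\langle u-u_*,p_\lambda-p_*\rangle+\langle f,p_\lambda-p_*\rangle+\langle u-p_\lambda,p_*-p_\lambda\rangle\le M^{-2c_0}. \tag{7}$$

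Finally, put $c_1=c_0/(4d+4)$. For small $\epsilon$, consider the balls of radius $M^{-3c_1}$ centered at points with $|x|\le\epsilon\sqrt L$. Each has $\hat\nu$-mass at least $M^{-(3d+1)c_1}$, and $p_*\le M^{c_1}$ on it. By (7), each contains a center at which $|p_\lambda-p_*|\le M^{-2c_1}$. Both $\log p_\lambda$ and $\log p_*$ are $C\sqrt L$-Lipschitz there. Hence $|p_\lambda(x)-p_*(x)|\le C\sqrt L\,M^{-2c_1}$. ∎

### A.4 Proof of Theorem 3

**Proof of part (a).** Choose $v_1,\dots,v_k$ with $v_i^\top Wv_j=\delta_{ij}$. For a small $\delta>0$, let $n=\lfloor\delta L\rfloor$ and

$$x_\alpha=L^{-1/2}\sum_j\alpha_jv_j,\qquad\alpha\in\{0,\dots,n-1\}^k.$$

The function $p_\lambda/\phi$ is a sum of $N_1$ exponentials. So the matrix $E$ with entries $(p_\lambda/\phi)(x_\alpha+x_{\alpha'})$ has rank at most $N_1$. Let $E_*$ be the same matrix for $p_*$. By Theorem 2, $E-E_*$ has operator norm at most $M^{-c+C\delta^2+o(1)}$.

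We have $E_*=\Delta V^{\otimes k}\Delta$. Here $\Delta$ is diagonal with entries at least $e^{-C\sqrt L}$, and $V=(q^{ij})_{0\le i,j<n}$ with $q=e^{1/L}$. The entries of $V^{-1}$ are coefficients of Lagrange polynomials. The $\ell^1$ norm of the $i$-th coefficient vector is at most

$$\prod_{j\ne i}\frac{1+q^j}{|q^j-q^i|}\le\frac{(4L)^{n-1}}{i!\,(n-1-i)!}\le\Big(\frac{8eL}{n}\Big)^n\le M^{\delta\log(8e/\delta)}.$$

The least singular value of $E_*$ is therefore at least $M^{-k\delta\log(8e/\delta)-o(1)}$. For small $\delta$, the matrix $E$ is invertible, and $N_1\ge n^k$. ∎

**Proof of part (b).** Here $p_*=A_*\phi_{\theta_*}$ for a constant $A_*>0$. Put $D_M=D/M$.

For a bounded function $F$, the processes $(\hat\nu-\nu)(F\phi_\theta)$ and $(\hat\nu-\nu)(\phi_\theta^2)$ are $O_P(M^{-1/2})$, uniformly for bounded $\theta$. So are their $\theta$-derivatives of any fixed order. This follows from variance bounds and Sobolev embedding. Together with (7), it gives on each bounded set, w.h.p.,

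$$\|D_M-D_*\|_{C^2}\le M^{-c}. \tag{8}$$

*Step 1: distant centers are inactive.* Since $P\prec I$, we have $\int u_*(x)e^{(1/2+\delta)|x|^2}dx<\infty$ for some $\delta>0$. The functions $x\mapsto g(x)\phi_\theta(x)e^{(1/2+\delta)|x|^2}$ are then multiples of Gaussian densities with a common covariance. The supremum of each is a fixed multiple of its integral. Hence

$$\mathbb E\sup_xu(x)e^{(1/2+\delta)|x|^2}\le C.$$

The convex function $\log(p_\lambda/\phi)$ is bounded on the unit ball by Theorem 2. So $p_\lambda(x)\ge\phi(x)e^{-C(1+|x|)}$ everywhere. For a large fixed $\rho$, with probability arbitrarily close to one, it follows that $u\le p_\lambda/2$ on $|x|\ge\rho$.

The unit ball about $(\rho+2)\theta/|\theta|$ has $\hat\nu$-mass bounded below, uniformly in $\theta$. For $|\theta|\ge\rho+3$ we obtain

$$D_M(\theta)\le Ce^{-(|\theta|-\rho)^2/2}-c_\rho\,e^{-(|\theta|-\rho-1)^2/2}.$$

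This is negative for large $|\theta|$. By (2), (8) and Lemma 4, all active centers therefore tend to $\theta_*$ in probability.

In a fixed ball about $\theta_*$, (8) gives $cI\preceq-\nabla^2D_M\preceq CI$. If $d=1$, then $D_M$ has at most two zeros there, and we are done. Assume from now on that $d\ge2$.

*Step 2: localization.* Let $\hat\theta$ maximize $D_M$ in that ball, so that $\hat\theta\to\theta_*$ in probability. Put $\varrho=LM^{-1/d}$. W.h.p., every point of the ball is within $\varrho$ of a center. By (2), $0\le D_M(\hat\theta)\le C\varrho^2$, and all active centers are within $C\varrho$ of $\hat\theta$. Thus $p_\lambda=\hat A\phi_{\hat\theta}+O(\varrho)$ uniformly, where $\hat A=\sum_i\lambda_i\to A_*$.

Consider $\mathcal L(A,\theta)=\frac12\|u_*-A\phi_\theta\|_\nu^2$. Since $M^{-1/2}=o(\varrho)$, its gradient at $(\hat A,\hat\theta)$ is, w.h.p.,

$$-\big(D_M(\hat\theta),\ \hat A\nabla D_M(\hat\theta)\big)+O(\varrho)=O(\varrho).$$

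At $(A_*,\theta_*)$ the gradient vanishes, and the Hessian is the positive definite form

$$\big\|\dot A\phi_{\theta_*}+A_*\dot\theta^\top\nabla_\theta\phi_{\theta_*}\big\|_\nu^2-A_*\dot\theta^\top\Xi\dot\theta,\qquad\Xi=\nabla^2D_*(\theta_*).$$

Hence $\hat\theta$, and with it every active center, is within $C\varrho$ of $\theta_*$.

*Step 3: general position.* Put $\xi_i=(\mu_i-\theta_*)/\varrho$. Expand $D_M(\mu_i)=0$ about $\theta_*$ and use (8). On the active centers, $\xi_i^\top\Xi\xi_i$ then agrees with a common affine function of $\xi_i$ up to $O(M^{-c})$. If $d+2$ centers are active, the determinant with rows $(1,\xi_i^\top,\xi_i^\top\Xi\xi_i)$ is therefore $O(M^{-c})$.

This determinant is a fixed nonzero polynomial. For a nonzero polynomial $q$ of degree $n$, the set $\{|q|\le\varepsilon\}$ has volume $O(\varepsilon^{1/n})$ in a fixed ball (Brudnyi and Ganzburg, 1973). The expected number of such $(d+2)$-tuples of centers within $C\varrho$ of $\theta_*$ is thus at most $C(M\varrho^d)^{d+2}M^{-c}$. Since $M\varrho^d=L^d$, this tends to zero. ∎
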